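# How Accurate Is the Age of Information Characterization of SPS? Sharp Error Bounds and a Bessel Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezmenov, Frey, Utkovski and Stanczak approximate the stationary distribution of the Age of Information (AoI) under semi-persistent scheduling (SPS) by treating reservations as independent and the number of empty slots as constant. We determine the error of this approximation in their model: $V$ fully connected nodes, $m>V$ slots per frame, and geometric reservations with ending probability $p$. Let the constant be the self-consistent value $\nu$, and let $\tilde\zeta$ be the predicted age-violation probability. For large $V$, the error in $\ln\tilde\zeta$ is $O\big(1/\nu+(1+\ln(1/\tilde\zeta))/V\big)$, uniformly in $m$, $p$ and the threshold. Examples show that the term $1/\nu$ and the logarithmic term have the best possible order. As $V\to\infty$, the worst-case ratio of true to predicted average AoI tends to an explicit constant $\kappa\approx1.131$. A correction by a ratio of Bessel functions makes the approximation asymptotically exact for the average AoI and for all thresholds with $\tilde\zeta=e^{-o(V)}$, however $m$ and $p$ vary.

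## I. Introduction

Vehicles that coordinate their movement need recent information about each other. In NR-V2X they exchange it through SPS, in which a node keeps its slot for many frames. A collision can therefore repeat many times, and safety requirements concern the small probability that the AoI exceeds a threshold.

Small probabilities are hard to validate by simulation. An analytical model used for them should have a small *relative* error. This should remain true at high load and for long reservations, where few slots are empty and their number cannot be assumed to concentrate.

### A. Prior Work

Fixed-point models of SPS appear in [2], [3]. Rolich, Turcanu, Vinel and Baiocchi [3], [4] use such a model to study how persistence affects the average AoI. Our starting point is [1], which approximates the entire AoI distribution. That paper checks its assumptions by simulation and notes that they are less accurate at very high load. We know of no error bound for these models.

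Decoupling assumptions need proof: for IEEE 802.11, a unique fixed point does not guarantee their validity [5]. General error bounds based on Stein's method were developed by Ying [6] and Gast [7]. The closest is that of Gast, Latella and Massink [8]. It gives an absolute error $O(1/V)$ for a fixed synchronous population model, assuming an exponentially stable global attractor. Heavy-traffic bounds are known for load balancing [9]. These results do not cover SPS with varying load and reservation length, nor relative errors in the tail.

We use the telescoping argument of [6]–[8] and the coordinate-swapping argument for covariances from [10]. The main additional steps are a stability estimate that is uniform in all parameters and a multiplicative comparison for long runs of collisions.

### B. Contribution and Outline

We work in the stationary, fully connected model of [1] with geometric reservations and large $V$.

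- We bound the relative error of the approximation, evaluated at the self-consistent number of empty slots, for all $m>V$, all $p$ and all thresholds.
- We give examples showing that the bound has the best possible order. We also find the limiting worst-case error of the average AoI, which is about 13%.
- We identify the limiting law of the number of empty slots when it does not concentrate. This yields a correction that is asymptotically exact at every load.

*Paper Outline:* Section II gives the model, Section III the results, Section IV their scope, and Section V the conclusion. The proofs are in the appendices.

*Notation:* $\mathrm{Bin}(n,y)$ is a binomial random variable and $I_k$ is the modified Bessel function of the first kind. The symbols $K$ and $\varepsilon$ denote positive absolute constants that may change between occurrences. We write $a\sim b$ if $a/b\to1$.

## II. System Model

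There are $V\ge2$ nodes and $m>V$ slots per frame. Each node transmits once per frame and succeeds exactly when it is alone in its slot. For an ending probability $p\in(0,1)$, put
$$q=1-p,\qquad k=m-V,\qquad w=V\sqrt p .$$
Fix a node $v$. In frame $x$, let $D(x)$ be its position, $J(x)$ the number of other nodes in its slot, and $N(x)\ge k$ the number of empty slots.

### A. Age of Information

The collision duration is $C(x)=\min\{c\ge0:J(x-c)=0\}$. Samples are generated at the start of each frame. At position $\tau$ of frame $x$, the AoI is $mC(x-1)+m+\tau$ if $\tau<D(x)$, and $mC(x)+\tau$ otherwise. Let $\Delta$ be the stationary AoI at a uniformly random position, and define
$$P_c=\mathbb P(C\ge c)=\mathbb P\big(J(1)\ge1,\dots,J(c)\ge1\big),\tag{1}$$
with $P_c=1$ for $c\le0$.

The access rule below is symmetric in the slots, so $D(x)$ is uniform and independent of the process $J$. Thus $\Delta$ has the law of $mC+U$, where $U=\tau+m\mathbf 1_{\tau<D}\in[0,2m)$ is independent of $C$. The average AoI and the age-violation probability are
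$$\mathbb E\Delta=m-1+m\sum_{c\ge1}P_c,\qquad \zeta_\theta=\mathbb P(\Delta>\theta)=\mathbb E\,P_{\lfloor(\theta-U)/m\rfloor+1}.\tag{2}$$

### B. Channel Access Model

Between frames, the nodes make independent decisions. A node stays in its slot with probability $q$. Otherwise it reselects, choosing uniformly among the slots that were empty in the frame just completed. The occupancy pattern is a Markov chain with a unique stationary law [1, Lemma 1].

Given a pattern with $J=j$ and $N=n$, the next value of $J$ is distributed as
$$\mathrm{Bin}(j,q)\ \text{ if $v$ stays},\qquad \mathrm{Bin}(V-1,p/n)\ \text{ if $v$ reselects}.\tag{3}$$

## III. Main Results

### A. The approximation

Freeze $n$ in (3) at a real value $n\ge1$. Then $J$ becomes a Markov chain with independent reservations. Let $Q_c(n)$ be the probability (1) for this chain in stationarity. With $g(y)=1-(1-y)^{V-1}$ and $f(b)=pq^{b-1}g(pq^{b-1}/n)$ for $b\ge1$,
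$$Q_c(n)-Q_{c+1}(n)=\Big(1-\sum_b f(b)\Big)\sum_{i\ge0}f^{*i}(c).\tag{4}$$
Equations (2) and (4) are Approximation 1 of [1], with a constant number of empty slots and without truncation. We have corrected three slips in the printed formula: the exponent of the geometric law, an omitted binomial term, and the order of the two position weights.

The self-consistent number of empty slots $\nu$ solves
$$\nu=k+\sum_{s\ge0}e_s(\nu),\qquad e_s(n)=Vpq^s-n+n\Big(1-\frac{pq^s}{n}\Big)^V.\tag{5}$$
Each $e_s$ is nonnegative and decreasing, so there is a unique solution $\nu\ge1$. Appendix A shows that $\varepsilon(k+w)\le\nu\le k+w$.

We write $Q_c=Q_c(\nu)$. Replacing $P_c$ by $Q_c$ in (2) defines $\mathbb E\tilde\Delta$ and $\tilde\zeta_\theta$.

### B. A uniform error bound

**Theorem 1.** *There are absolute constants $K,V_0$ such that, for all $V\ge V_0$, $m>V$, $p\in(0,1)$ and $c\ge1$,*
$$\Big|\ln\frac{P_c}{Q_c}\Big|\le K\Big(\frac1\nu+\frac{1+pc}{V}\Big).\tag{6}$$

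**Corollary 1.** *Under the same conditions, for every $\theta\ge0$,*
$$\Big|\ln\frac{\zeta_\theta}{\tilde\zeta_\theta}\Big|\le K\Big(\frac1\nu+\frac{1+\ln(1/\tilde\zeta_\theta)}V\Big),\qquad |\zeta_\theta-\tilde\zeta_\theta|\le\frac KV,\qquad \Big|\ln\frac{\mathbb E\Delta}{\mathbb E\tilde\Delta}\Big|\le\frac K\nu+\frac KV .$$

For fixed $p$, we have $1/\nu=O(1/V)$ even if there is only one spare slot. The proofs are in Appendices B and C.

### C. The Bessel correction

The relative error bound does not vanish when $k$ and $w$ stay bounded. To cover this case, define
$$R_k(w)=\frac{I_k(w)}{I_{k-1}(w)}\cdot\frac{k+\sqrt{k^2+w^2}}{w}.\tag{7}$$

**Theorem 2.** *Let $V\to\infty$, with $m>V$ and $p\in(0,1)$ depending on $V$ arbitrarily.*

*(a) If $k$ is fixed and $w\to w_0<\infty$, then $N-k$ converges in law to the distribution with weights proportional to $(w_0^2/4)^i/(i!\,(i+k-1)!)$, $i\ge0$.*

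*(b) In all cases, $\sum_{c\ge1}P_c\sim R_k(w)\sum_{c\ge1}Q_c$. Moreover, $P_c\sim R_k(w)Q_c$ for every sequence $c\ge1$ with $pc=o(V)$.*

The limit in (a) is the Bessel distribution [12]. By (b), using $R_k(w)Q_c$ for $c\ge1$ in (2) gives the asymptotically exact average AoI. It also gives the asymptotically exact violation probability whenever $\tilde\zeta_\theta=e^{-o(V)}$.

### D. Lower bounds on the error

Let $\kappa=\max_{w>0}R_1(w)$. We show that $1.129<\kappa<1.155$. Numerically, $\kappa\approx1.131$, attained near $w=2.3$.

**Theorem 3.** *Let $V\to\infty$.*

*(a) The supremum of $\mathbb E\Delta/\mathbb E\tilde\Delta$ over $m>V$ and $p\in(0,1)$ tends to $\kappa$. The infimum tends to $1$.*

*(b) If $m=V+1$ and $w$ is fixed, then $\nu\to\nu_w=(1+\sqrt{1+w^2})/2$ and $P_1/Q_1\to R_1(w)$. Furthermore, $\liminf_{w\to\infty}\nu_w\ln R_1(w)\ge1/4$.*

*(c) If $m=V+1$ and $p=4/V^2$, then for all large $V$,*
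$$\zeta_{2m-1}-\tilde\zeta_{2m-1}\ge\frac\varepsilon V,\qquad \ln\frac{P_c}{Q_c}\le1-0.4\,\frac{pc}V\quad\text{for all }c\ge1.$$

Thus neither $1/\nu$ nor $pc/V$ in (6) can be reduced in order. The worst absolute error in the violation probability is $\Theta(1/V)$.

The choice (5) matters. The recursion for $\mathbb E N$ printed in [1] has $1+\mathbb EN$ in its denominators. Reading its matrix as the kernel $j\mapsto\mathrm{Bin}(j,q)$, its fixed points satisfy
$$m=n\Big(1+\sum_{s\ge0}\Big[1-\Big(1-\frac{pq^s}{n+1}\Big)^V\Big]\Big).\tag{8}$$
Replacing $n+1$ by $n$ gives (5).

**Proposition 1.** *For $m=V+1$, $p=4/V^2$ and large $V$, using a solution of (8) in (4) underestimates the average AoI by a factor of at least $\varepsilon\sqrt V$.*

This concerns the printed recursion. We have not examined the code behind the figures of [1].

### E. Application to long reservations

For long reservations, neither a fixed point nor a convolution is needed.

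**Corollary 2.** *Let $V\to\infty$ and $p\to0$, with $m>V$ arbitrary. If $c\ge1$ and $pc$ is bounded, then*
$$P_c\sim\sqrt p\,\frac{I_k(w)}{I_{k-1}(w)}\,q^{2c},\qquad \mathbb E\Delta\sim m\Big(1+\frac{1}{2\sqrt p}\,\frac{I_k(w)}{I_{k-1}(w)}\Big).$$

If also $k=o(w)$, then $P_1\sim\sqrt p$ and $\mathbb E\Delta\sim m/(2\sqrt p)$. In this regime, lowering $p$ to halve the collision probability doubles the average AoI. This quantifies the opposing trends observed in [1].

## IV. Assumptions

We retain full connectivity, stationarity and geometric reservations from [1]. We do not assume independent reservations or a constant number of empty slots.

The two error terms have different causes in our examples. In Theorem 3(b), fluctuations make $\mathbb E[1/N]$ exceed $1/\nu$. In the tail bound of Theorem 3(c), an ongoing collision frees a slot, which makes the next collision less likely.

The worst case in Theorem 3(a) has one spare slot and $p$ of order $V^{-2}$. For large $V$, this lies outside the range simulated in [1]. We have not computed $K$ or $V_0$, so the results do not certify a particular finite system.

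## V. Conclusion

With the self-consistent number of empty slots, the approximation of [1] predicts the average AoI of a large network within a factor $\kappa+o(1)$, and this factor is attained. The correction (7) removes the remaining error, also for violation probabilities as small as $e^{-o(V)}$. Explicit constants and non-geometric counters remain open.

## Appendix A: Elementary Bounds

The function $g$ is increasing and concave, with $\varepsilon\min(1,Vy)\le g(y)\le\min(1,Vy)$. Hence $g(y/n)$ decreases in $n$, while $n\,g(y/n)$ does not decrease. The quantities $yg'(y)$ and $-y^2g''(y)/2$ are the probabilities that $\mathrm{Bin}(V-1,y)$ equals $1$ and $2$. Therefore
$$|\partial_n^i\, g(y/n)|\le2g(y/n)/n^i,\qquad i=1,2.\tag{9}$$
Since $e_s(n)=V\int_0^{pq^s}g(y/n)\,dy$,
$$\tfrac12Vpq^{2s}g(p/n)\le e_s(n)\le q^se_0(n)\le Vpq^sg(p/n).\tag{10}$$
Summing at $n=\nu$ gives
$$\tfrac14Vg(p/\nu)\le\nu-k\le e_0(\nu)/p\le Vg(p/\nu),\tag{11}$$
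and thus
$$\nu\ge\varepsilon w,\qquad \nu(\nu-k)\le w^2,\qquad Vp/\nu\le K\sqrt p.\tag{12}$$
For large $V$, the frozen chain therefore jumps to $0$ with probability at least $p(1-p/\nu)^{V-1}\ge\varepsilon p$. Hence
$$Q_{c+1}\le(1-\varepsilon p)Q_c\qquad(c\ge1).\tag{13}$$

**Lemma 1.** *Put $\gamma=(V-1)p/(1+q)$. Then $\mathbb EJ=\gamma\,\mathbb E[1/N]$ and $\mathbb E[J(J-1)]\le Vp\,\mathbb EJ$. For $c\ge1$,*
$$(1-Vp)\,q^{2(c-1)}\le\frac{P_c}{\gamma\,\mathbb E[1/N]}\le\Big(q^2+\frac{Vp^2}{k+1}\Big)^{c-1},$$
$$\Big(1-\frac{Vp}n\Big)\big(q^2+pg(p/n)\big)^{c-1}\le\frac{Q_c(n)}{\gamma/n}\le\Big(q^2+\frac{Vp^2}{n}\Big)^{c-1}.$$

*Proof.* By (3), the next values of $J$ and $J(J-1)$ have conditional means
$$q^2J+(V-1)p^2/N,\qquad q^3J(J-1)+(V-1)(V-2)p^3/N^2.$$
Stationarity gives the moment statements. The case $c=1$ follows from $J-J(J-1)\le\mathbf 1_{J\ge1}\le J$.

If $J\ge1$, the next value is nonzero with probability at least $q^2+pg(p/N)$. Also $N\ge k+1$, so its conditional mean is at most $(q^2+Vp^2/(k+1))J$. Iterating on the event that $J$ has not yet vanished gives both bounds on $P_c$. The frozen chain is treated in the same way. ∎

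## Appendix B: Proof of Theorem 1

A large absolute constant $\nu_0$ will be fixed below. Suppose first that $\nu\le\nu_0$. By (12), $k,w\le K$ and $Vp\le K/V$. Since $N-k$ is at most the number of colliding pairs,
$$\mathbb EN\le k+V\,\mathbb EJ/2\le k+w^2/2.\tag{14}$$
Thus $\varepsilon\le\nu\,\mathbb E[1/N]\le K$, and Lemma 1 gives (6).

From now on, $\mu=\min(\nu,V)$ exceeds a sufficiently large absolute constant.

### A. One frame of the true system

Let $\psi_s(j)=1-(1-q^s)^j$, with $\psi_s(0)=0$, and $\chi_s(j)=\mathbb E(\mathrm{Bin}(j,q^s)-1)_+$. Then $\chi_s(j+1)-\chi_s(j)=q^s\psi_s(j)$. Let $Z_s$ be the sum of $\chi_s(j)$ over all slots, where $j$ is the number of nodes in the slot. We have $Z_0=N-k$, and $Z=(Z_s)_{s\ge0}$ lies in the convex set
$$\mathcal Z=\{z:0\le z_s\le Vq^s\text{ for all }s\}.$$
This set has diameter $V$ in the norm $\|z\|=\sup_sq^{-s}|z_s|$.

In this appendix, $\partial$ and $\partial^2$ are derivatives along an arbitrary direction of norm at most one, or ordinary derivatives for functions of one variable. A prime denotes the next frame. A bar denotes the mean of the next value given the present pattern. Treating occupied and empty slots separately gives
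$$\bar Z_s=Z_{s+1}+e_s(N),\qquad q^2Z_0\le Z_1\le qZ_0.\tag{15}$$

Let $Z'^{(u)}$ be $Z'$ with the decision of node $u$ resampled, and put $\Gamma=\sum_u\mathbb E\|Z'-Z'^{(u)}\|^2$, conditionally on the pattern. Reveal the decisions one by one and apply Taylor's formula along the resulting martingale. This gives
$$|\mathbb EF(Z')-F(\mathbb EZ')|\le\tfrac12\Gamma\sup_{\mathcal Z}|\partial^2F|.\tag{16}$$
The same holds given the decision of $v$, with the sum over $u\ne v$.

Changing one decision changes $Z'$ by at most $1$ in norm. There is no change unless that node shares its slot under one of the two decisions. At most $2Z_0$ nodes currently share a slot, so
$$\Gamma\le4pZ_0+2Vp\,g(p/N).\tag{17}$$
This also holds given that $v$ stays. Given any decision of $v$, we have $\Gamma\le2Vp\le K\mu$.

**Lemma 2.** *There are absolute constants $\eta,\delta\in(0,\frac12]$ and $\rho\ge10$, and a function $\ell\ge0$ with $\ell(\nu)=0$, $|\partial\ell|\le1/V$ and $|\partial^2\ell|\le K/(V\nu)$, for which the following holds. Put*
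$$L=N+Vp,\qquad d=g(p/N)\mathbf 1_{N<\delta\nu}+(N/V)\mathbf 1_{N>4\rho\nu}.$$

*(a) Given the pattern, $\mathbb P(N'<\eta Vp+2)\le Ke^{-\varepsilon L}$.*

*(b) $\ell(\bar N)\le\ell(N)-\varepsilon pd$.*

*(c) We have $d\le2$ and $Vp/L^2\le K(1/V+d)$. The right side of (17) is at most $Kp(\mu+Vd)$.*

*(d) In stationarity, $\mathbb Ed\le K/V$ and $\mathbb E[\mathbf 1_{N<\delta\nu}/N]\le K/\nu^2$.*

*Proof.* (a) If $p\le\frac12$, then $\bar N\ge N/4+e_0(N)$ by (15), and $e_0(N)\ge\varepsilon Vp$ when $N\le Vp$. If $p>\frac12$, then $\bar N\ge k+e_0(N)\ge\varepsilon m$, because $e_0(N)\ge\varepsilon V$ when $k\le V$. In both cases $\bar N\ge2\eta L$ for a suitable $\eta$.

When balls are placed independently into bins, with arbitrary laws, the indicators of empty bins are negatively associated, so their sum obeys the Chernoff bounds [11]. This proves (a).

(b) Put $\delta=\eta/10$. By (12), we can choose $\rho$ with $10\nu+Vp\le\rho\nu$. Take a convex $C^2$ function $\ell_0$ that vanishes on $[3\delta,\rho]$, has slope $-1$ below $2\delta$, and has slope $1$ above $2\rho$. Set $\ell(n)=(\nu/V)\ell_0(n/\nu)$. Note that $\bar N\le L$ always, and $\bar N\ge4\delta\nu$ when $N\ge\nu/5$.

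- If $N<\nu/5$, then $e_0(N)\ge e_0(\nu)\ge p(\nu-k)\ge4pN$. Hence $N+e_0(N)/2\le\bar N\le\rho\nu$, and $\ell$ does not increase. For $N<\delta\nu$, it drops by at least $\min(e_0(N)/2,\delta\nu)/V\ge\varepsilon pd$.
- If $\nu/5\le N\le10\nu$, then $\ell(\bar N)=0=d$.
- If $N>10\nu$, then $e_0(N)\le4p\nu$ by (11), and $Z_0\ge N-\nu$. Hence $\bar N\le N-pN/2$, and $\ell$ does not increase. For $N>4\rho\nu$, it drops by at least $pd/2$.

(c) If $N>4\rho\nu$, then $N\le2Z_0\le2V$, so $d\le2$. If $N\ge\delta\nu$, then $Vp/L^2\le K/V$ and $Vg(p/N)\le K\mu$, by (11) and (12). If $N<\delta\nu$, then $Vp/L\le Kd$. Finally, $Z_0\le K\mu+Vd$.

(d) By (16), (b) and (c), the conditional mean of $\ell(N')-\ell(N)$ is at most $-\varepsilon pd+Kp/V+Kpd/\nu$. Its stationary mean is zero and $\nu$ is large, so $\mathbb Ed\le K/V$.

For the second bound we may assume $k<\delta\nu$, so that $\nu^2\le2w^2$. Then
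$$\mathbb E[\mathbf 1_{N<\delta\nu}/L]\le K\,\mathbb Ed/(Vp)\le K/\nu^2.$$
By (a) and stationarity, splitting at $N=\delta\nu$, we get $\mathbb P(N<\eta Vp)\le K\,\mathbb Ee^{-\varepsilon L}\le K/\nu^2$. Now use $1/N\le K/L+\mathbf 1_{N<\eta Vp}$. ∎

### B. Stability of the mean dynamics

Choose a $C^2$ cutoff $\varphi\ge\delta\nu/2$ with $\varphi(n)=n$ for $n\ge\delta\nu$, $0\le\partial\varphi\le1$ and $|\partial^2\varphi|\le K/\nu$. In particular, $\varphi(n)\ge n$. Define
$$(Tz)_s=z_{s+1}+e_s(\varphi(k+z_0)),\qquad n_x(z)=k+(T^xz)_0.$$
The map $T$ preserves $\mathcal Z$ and fixes $z^*_s=\sum_{t\ge s}e_t(\nu)$. By (10) and (15),
$$\|\bar Z-TZ\|\le Vpd.\tag{18}$$

**Lemma 3.** *For all $x\ge0$, $\|\partial T^x\|\le Ke^{-\varepsilon px}$ and $\|\partial^2T^x\|\le Ke^{-\varepsilon px}/\nu$.*

*Proof.* Iteration gives
$$(T^xz)_s=z_{x+s}+\sum_{y<x}e_{x+s-1-y}(\varphi(n_y)).\tag{19}$$
Direct differentiation gives $-\partial e_s(n)=\mathbb P(\mathrm{Bin}(V,pq^s/n)\ge2)$ and $|\partial^2e_s|\le2|\partial e_s|/n$. Put $\alpha_{y,0}=1$ and $\alpha_{y,t}=-\partial(e_{t-1}\circ\varphi)(n_y)$ for $t\ge1$. These numbers are nonincreasing in $t$. By (12), for $t\ge1$,
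$$0\le\alpha_{y,t}\le\min(1-\varepsilon,\,Kpq^{t-1}),\qquad|\partial^2(e_s\circ\varphi)|\le Kpq^s/\nu.\tag{20}$$
The first and second derivatives of $n_x$ both solve equations of the form
$$\sum_{y=0}^x\alpha_{y,x-y}\,\xi_y=b_x.\tag{21}$$

We solve (21) by a renewal argument. Take independent jumps $G_y\ge1$ with $\mathbb P(G_y>t)=\alpha_{y,t}$, and let paths move from $y$ to $y+G_y$. Let $r(y,x)$ be the probability that the path started at $y$ visits $x$. Splitting by the last visit up to $x$ gives $\sum_{i\le x}r(y,i)\alpha_{i,x-i}=\mathbf 1_{x\ge y}$. Hence
$$\xi_x=\sum_{y\le x}\big(r(y,x)-r(y+1,x)\big)b_y.$$

Call $i$ a *cut point* if $y+G_y\le i$ for all $0\le y<i$. All paths started at or before $i$ then visit $i$. Search for a cut point backwards from $x$: if the current point is not one, move to the largest $y$ that jumps over it. The jumps before that $y$ are still unexamined.

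By (20), each round stops with probability at least $\varepsilon$, and moves back by $t$ with probability at most $Kpq^{t-1}$. For a small absolute $\varepsilon_1$, each round therefore satisfies
$$\mathbb E[e^{\varepsilon_1pt};\text{ it moves}]\le1-\varepsilon+K\varepsilon_1\le1-\varepsilon/2.$$
So $[i,x]$ contains no cut point with probability at most $Ke^{-\varepsilon_1p(x-i)}$. This bounds $|r(y,x)-r(i,x)|$ for $y\le i$, and the bound is trivial for $i>x$. Conditioning on $G_y$ and using (20), we obtain for $x>y$
$$|r(y,x)-r(y+1,x)|\le K\,\mathbb E[e^{-\varepsilon_1p(x-y-G_y)};G_y\ge2]\le Kp\,e^{-\varepsilon_1p(x-y)}.$$
Consequently,
$$|\xi_x|\le|b_x|+Kp\sum_{y<x}e^{-\varepsilon_1p(x-y)}|b_y|.$$

For the first derivative, $|b_x|\le q^x$, so $|\partial n_x|\le Ke^{-\varepsilon px}$. For the second, $|b_x|\le(Kp/\nu)\sum_{y<x}q^{x-1-y}(\partial n_y)^2$, so $|\partial^2n_x|\le Ke^{-\varepsilon px}/\nu$. Differentiating (19) now proves the lemma. ∎

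### C. Collisions along the mean dynamics

Run the chain (3) from $j$, using $n=\varphi(n_x(z))$ in the step from time $x$ to $x+1$. For $0\le b\le c$, let $h_{b,c}(j,z)$ be the probability that it is nonzero at times $0,\dots,c$ and does not reselect in the first $b$ steps.

Let $S=\{x_1<\dots<x_{|S|}\}\subseteq\{b,\dots,c-1\}$ be the set of reselection steps, and put $x_{|S|+1}=c$. Then
$$h_{b,c}(j,z)=\sum_SW_S(z)\,\psi_{x_1}(j),\qquad W_S=p^{|S|}q^{c-|S|}\prod_{i=1}^{|S|}g\Big(\frac{pq^{x_{i+1}-x_i-1}}{\varphi(n_{x_i})}\Big).\tag{22}$$
In particular, $h=h_{b,c}$ is nondecreasing and concave in $j$, and vanishes at $j=0$.

**Lemma 4.** *For all $j$ and $z$,*
$$\sum_S|\partial W_S|\,\psi_{x_1}(j)\le\frac{K\,h(j,z)}V,\qquad\sum_S|\partial^2W_S|\,\psi_{x_1}(j)\le\frac{K\,h(j,z)}{V\mu}.$$

*Proof.* For $j\ge1$, the normalized summands of (22) give the law of $S$ conditioned on the defining event. Consider one step, and let $\hat h(i)$ be the probability of completing the event from the next state $i$. Since $\hat h(i)\le i\hat h(1)$, reselecting has weight at most $(Vp^2/n)\hat h(1)$. Staying has weight at least $q^2\hat h(1)$.

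Under the conditioned law, each step is therefore a reselection with probability at most $\omega=\min(1,KVp^2/(\nu q^2))$, given the past. By (12), considering $p\le\frac12$ and $p>\frac12$ separately, $\omega/p\le K\nu/V$. Thus $Y=\sum_{x\in S}e^{-\varepsilon px}$ satisfies
$$\mathbb EY\le K\nu/V,\qquad\mathbb EY^2\le K(\nu/V+\nu^2/V^2).$$
By (9) and Lemma 3, $|\partial W_S|\le KW_SY/\nu$ and $|\partial^2W_S|\le KW_S(Y+Y^2)/\nu^2$. Summing proves the claim. ∎

### D. Separating the node from the rest of the system

Let $A\ge1$ and $K_1$ be constants, to be fixed in Subsection E. Constants written $K_A$ may depend on $A$, while $K$ and $K_1$ do not. Define
$$F^\pm_{b,c}(j,z)=h_{b,c}(j,z)\,e^{\pm A\ell(k+z_0)},\qquad\beta(n)=1+K_1Vp^2\mathbf 1_{n<\eta Vp}.$$
By Lemma 4 and $0\le\psi_s(j)-\psi_s(j-1)\le\psi_s(j)/j$, both functions $F=F^\pm_{b,c}$ satisfy
$$|\partial F|\le\frac{K_AF}V,\qquad|\partial^2F|\le\frac{K_AF}{V\mu},\qquad|\partial F(j,z)-\partial F(j-1,z)|\le\frac{K_AF(j,z)}{jV}.\tag{23}$$
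Thus $F(j,\cdot)$ varies over $\mathcal Z$ by at most a factor $K_A$. Likewise, $h(j,\cdot)$ varies by at most a factor $K$.

**Lemma 5.** *Condition on the pattern and the decision of $v$. Put $\iota=p$ if $v$ stays and $\iota=1$ otherwise. If $\mu$ is large in terms of $A$, then*
$$\mathbb E[F^+(J',Z')\beta(N')]\le e^{K_A\iota/V+Kpd}\,\mathbb EF^+(J',\bar Z),$$
$$\mathbb EF^-(J',Z')\ge e^{-K_A\iota/V-Kpd}\,\mathbb EF^-(J',\bar Z).$$

*Proof.* First omit $\beta$. Take independent copies of the other nodes' decisions. Substitute them one at a time into the argument $Z'$, keeping the original decisions in $J'$.

Consider the substitution for node $u$. Exchanging its decision with the copy preserves the joint law. So the change in expectation is half the expectation of a mixed difference
$$F(j,z)-F(j,\tilde z)-F(\tilde j,z)+F(\tilde j,\tilde z),\qquad\|z-\tilde z\|\le1,$$
where $j=J'$ and $\tilde j$ is $J'$ with only the decision of $u$ replaced.

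This difference vanishes unless exactly one of the two decisions puts $u$ in the slot of $v$. By symmetry, we may drop the factor one half and require that it is the original one. By (23), the difference is then at most $K_AF(J',\bar Z)/(J'V)$ in absolute value. The copy puts $u$ elsewhere with probability at most $\iota$, and there are $J'$ such nodes $u$. The total change is therefore at most $(K_A\iota/V)\,\mathbb EF(J',\bar Z)$.

The two arguments of $F$ are now independent, so we can apply (16) for each value of $J'$. The conditional mean of $Z'$ is within $\iota$ of $\bar Z$. By Lemma 2(c) and the bounds on $\Gamma$, the total relative error is at most
$$K_A\Big(\frac\iota V+\frac\Gamma{V\mu}\Big)\le\frac{K_A\iota}V+\frac{K_A\,pd}\mu.$$
For large $\mu$, this proves both bounds without $\beta$.

It remains to treat the event $N'<\eta Vp$. There $N'$ and $\bar N$ both lie in $[0,L]$, so
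$$F^+(J',Z')\le Ke^{AL/V}J'\,F^+(1,\bar Z).$$
Fixing the decisions of $v$ and one other node changes $N'$ by at most $2$. Writing $J'$ as a sum over nodes, Lemma 2(a) gives $\mathbb E[J';N'<\eta Vp]\le Ke^{-\varepsilon L}\,\mathbb EJ'$. By (3) and $J\le N$, we have $\mathbb EJ'\le KL\,\mathbb P(J'\ge1)$. The relative contribution of $\beta-1$ is thus at most
$$KVp^2Le^{(A/V-\varepsilon)L}\le KVp^2/L^2\le K(p/V+pd).\qquad∎$$

### E. Iterating over the frames

Let $H_{b,c}$ be the probability of the event defining $h_{b,c}$ in the true system, given the present pattern.

**Lemma 6.** *For suitable absolute constants $K_1$ and $A$,*
$$e^{-K_Apc/V}F^-_{b,c}(J,Z)\le H_{b,c}\le e^{K_Apc/V}F^+_{b,c}(J,Z)\,\beta(N).$$

*Proof.* The claim is immediate if $c=0$ or $J=0$. Otherwise, let $h$ and $F^\pm$ carry the indices $((b-1)_+,c-1)$, and put
$$a_0=q\,\mathbb Eh(\mathrm{Bin}(J,q),TZ),\qquad a_1(n)=\mathbf 1_{b=0}\,p\,\mathbb Eh(\mathrm{Bin}(V-1,p/n),TZ).$$
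Then $a:=h_{b,c}(J,Z)=a_0+a_1(\varphi(N))$. By (22), $a_1(n)$ is nonincreasing and $na_1(n)$ is nondecreasing. We claim that
$$a_1(\varphi(N))\le Kpa,\qquad0\le a_1(N)-a_1(\varphi(N))\le K\frac{Vp^2}N\,a\,\mathbf 1_{N<\delta\nu}.\tag{24}$$
For $p\le\frac12$, this follows from $a_1(n)\le4(Vp^2/n)a_0$ and (12). For $p>\frac12$, the first bound is trivial. For the second, $N<\delta\nu$ implies $a_1(N)\le(\nu/N)a$ and $\nu\le2V$.

If $\eta Vp\le N<\delta\nu$, then $Vp/N\le Kd$. We can therefore fix $K_1$ so that the last expression in (24) is at most $\big(Kpd+(\beta(N)-1)/2\big)a$.

By Lemma 4 and (18), $h(j,\bar Z)$ and $h(j,TZ)$ differ by at most a factor $e^{Kpd}$. Let $\mathbb E_1$ denote expectation over one step, restricted to the event that $v$ stays if $b>0$. Lemma 5, Lemma 2(b) and (24) give, for $V$ large in terms of $A$,
$$\begin{aligned}\mathbb E_1[F^+(J',Z')\beta(N')]&\le e^{A\ell(N)+(K-\varepsilon A)pd}\big(a_0e^{K_Ap/V}+a_1(N)e^{K_A/V}\big)\\&\le e^{(K-\varepsilon A)pd+K_Ap/V}\,F^+_{b,c}(J,Z)\,\beta(N).\end{aligned}$$
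In the same way, using $a_1(N)\ge a_1(\varphi(N))$,
$$\mathbb E_1F^-(J',Z')\ge e^{(\varepsilon A-K)pd-K_Ap/V}\,F^-_{b,c}(J,Z).$$
Here $K$ and $\varepsilon$ do not depend on $A$. Fix $A\ge K/\varepsilon$ and use induction on $c$. ∎

From now on, $K_A$ is an absolute constant.

### F. Starting in the stationary state

Fix $c\ge1$. Within a reservation, $J$ cannot increase. Splitting (1) according to the frame $1-b$ in which the reservation containing frame $1$ began gives
$$P_c=p\sum_{b\ge0}\mathbb E[H'_{b,b+c-1}\mid v\text{ reselects}],$$
where the present pattern is stationary. Define
$$\Phi_b^\pm(z)=\mathbb E\,F^\pm_{b,b+c-1}\big(\mathrm{Bin}(V-1,p/\varphi(k+z_0)),\,Tz\big).$$
Both signs give the same value $\Phi_b^*$ at $z^*$. The same splitting for the frozen chain gives $Q_c=p\sum_b\Phi_b^*$. By (9), (22) and Lemmas 3 and 4,
$$|\partial^i\Phi_b^\pm|\le K\Phi_b^*/\mu^i\quad\text{on }\mathcal Z,\qquad i=0,1,2.\tag{25}$$

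Given the pattern and a reselection, Lemma 5 and (18) yield
$$\mathbb E[F^+(J',Z')\beta(N')]\le e^{K/V+Kd}\,\frac{\varphi(N)}N\,\Phi_b^+(Z),\qquad\mathbb EF^-(J',Z')\ge e^{-K/V-Kd}\,\Phi_b^-(Z).$$
By (25) and Lemma 2(c),(d), the stationary means of the right sides are within $K\Phi_b^*/\mu$ of $\mathbb E\Phi_b^\pm(Z)$.

By Lemma 3, $T^sZ\to z^*$. Since $Z'$ and $Z$ have the same law,
$$\mathbb E\Phi_b^\pm(Z)-\Phi_b^*=\sum_{s\ge0}\mathbb E\big[\Phi_b^\pm(T^sZ')-\Phi_b^\pm(T^sTZ)\big].$$
By (16), (18), (25) and Lemmas 2 and 3, the absolute value of term $s$ is at most
$$K\Phi_b^*e^{-\varepsilon ps}\Big(\frac{\mathbb E\Gamma}{\mu^2}+\frac{Vp\,\mathbb Ed}\mu\Big)\le K\Phi_b^*e^{-\varepsilon ps}\,\frac p\mu.$$
These terms sum to at most $K\Phi_b^*/\mu$. With Lemma 6, we conclude that
$$P_c=p\sum_{b\ge0}\Phi_b^*\exp\Big(O\Big(\frac1\mu+\frac{p(b+c)}V\Big)\Big).$$

Finally, shifting $S$ by one in (22) shows that $\Phi^*_{b+1}\le q\Phi^*_b$. The law proportional to $\Phi_b^*$ is therefore dominated by a geometric law with parameter $p$. Under it, $e^{\pm Kpb/V}$ has mean $e^{O(1/V)}$. This proves (6). ∎

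## Appendix C: Proofs of the Remaining Results

### A. Proof of Corollary 1

By (2), $\zeta_\theta$ and $\tilde\zeta_\theta$ are the same convex combination of $P_c$ and of $Q_c$, over $\theta/m-2<c\le\theta/m+1$. By (13), $p\theta/m\le K(1+\ln(1/\tilde\zeta_\theta))$. Theorem 1 now gives the first bound.

Next, (6) and (13) give $|P_c-Q_c|\le KQ_1(1/\nu+1/V)$ for large $V$. This is at most $K/V$, by $Q_1\le\min(1,Vp/\nu)$ and (12).

For the third bound, average $P_c/Q_c$ under the law proportional to $Q_c$. By (13), this law is dominated by a geometric law with parameter $\varepsilon p$, so $e^{\pm Kpc/V}$ has mean $e^{O(1/V)}$. ∎

### B. Proof of Theorem 2 and Corollary 2

We use the following known bounds of Amos type [13], as stated in [14, Theorems 2 and 4]. For $k\ge1$ and $w>0$,
$$\frac w{k+\sqrt{k^2+w^2}}<\frac w{k-\frac12+\sqrt{(k+\frac12)^2+w^2}}<\frac{I_k(w)}{I_{k-1}(w)}<\frac w{k-1+\sqrt{(k+1)^2+w^2}}.\tag{26}$$
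They imply that $R_k(w)>1$, and that $R_k(w)\to1$ as $k+w\to\infty$ or $w\to0$.

If $V\to\infty$ and $p\to0$, then $Vp/\nu\to0$ by (12). Hence $\sum_se_s(\nu)\sim w^2/(4\nu)$, and (5) gives
$$\nu\sim\big(k+\sqrt{k^2+w^2}\big)/2.\tag{27}$$

*Part (a).* Put $X=N-k$ and $\pi_i=\mathbb P(X=i)$. By (14), $\mathbb EX$ is bounded, so these laws are tight. By Lemma 1, the expected number of triples sharing a slot is at most $V^3p^2\to0$.

In one step, three or more nodes reselect with probability at most $(Vp)^3=o(p)$. Two or more reselect, including a collided node, with probability at most $2p\,\mathbb EX\cdot Vp=o(p)$. Outside these events, $X$ changes in only two ways:

- It rises by one if two singletons move to the same slot.
- It falls by one if the only reselecting node is collided.

There are at most $2X$ collided nodes, and exactly $2X$ if no triple shares a slot. Equating the stationary flows between $\{X\le i\}$ and $\{X>i\}$ and dividing by $p$ gives
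$$\frac{w^2}{2(k+i)}\,\pi_i=2(i+1)\,\pi_{i+1}+o(1).$$
Together with tightness, this proves (a).

*Part (b).* By passing to subsequences, it suffices to consider two cases. If $k+w\to\infty$, then $\nu\to\infty$ and $R_k(w)\to1$. Theorem 1 and the averaging in the proof of Corollary 1 give the claims.

Otherwise, $k$ is fixed and $w\to w_0<\infty$. Part (a) and the power series of $I_k$ give
$$\mathbb E[1/N]\to\frac{2I_k(w_0)}{w_0I_{k-1}(w_0)},$$
read as $1/k$ if $w_0=0$. By (27), $\nu\,\mathbb E[1/N]\sim R_k(w)$. Since $Vp=O(1/V)$, Lemma 1 gives
$$P_c/Q_c=\nu\,\mathbb E[1/N]\,e^{O((1+pc)/V)}.$$
Both claims follow as before. ∎

*Corollary 2.* Since $Vp/\nu\to0$, Lemma 1 gives $Q_c\sim Vp\,q^{2c}/(2\nu)$ for bounded $pc$, and $\sum_{c\ge1}Q_c\sim V/(4\nu)$. Apply Theorem 2(b), (7) and (27). ∎

### C. Proof of Theorem 3 and Proposition 1

*Part (a).* Put $s=\sqrt{k^2+w^2}$. By (26),
$$R_k(w)<\frac{k+s}{k-1+\sqrt{s^2+2k+1}}.$$
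The Cauchy–Schwarz inequality gives $11\sqrt{s^2+2k+1}\ge10s+\sqrt{21(2k+1)}$. Hence $R_k(w)<1.1$ for $k\ge2$.

For $k=1$, the inequality $s^2+3\ge\frac34(s+1)^2$ gives $R_1(w)<2/\sqrt3<1.155$. The power series give $R_1(2)=1.12902\ldots$. Thus $\kappa$ is attained, and it is the maximum of $R_k(w)$ over all $k$ and $w$.

By Theorem 2(b) and (2), all limit points of $\mathbb E\Delta/\mathbb E\tilde\Delta$ lie in $[1,\kappa]$. For $k=1$ and the maximizing $w$, we have $\sum_{c\ge1}Q_c\sim V/(4\nu)\to\infty$, so the ratio tends to $\kappa$. For $m=2V$, it tends to $1$.

*Part (b).* The two limits follow from (27) and Theorem 2(b). By (26),
$$R_1(w)>\frac{1+\sqrt{1+w^2}}{\frac12+\sqrt{\frac94+w^2}}=1+\frac{1+o(1)}{2w}\qquad(w\to\infty),$$
while $\nu_w\sim w/2$.

*Part (c).* At $\theta=2m-1$, only $c=1,2$ occur in (2). For both, $Q_c$ is of order $1/V$ and $P_c/Q_c\to R_1(2)>1$. This gives the first claim. Lemma 1 also gives
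$$\frac{P_c}{Q_c}\le\frac{\nu\,\mathbb E[1/N]}{1-Vp/\nu}\Big(\frac{q^2+Vp^2/2}{q^2+pg(p/\nu)}\Big)^{c-1}.$$
The first factor tends to $R_1(2)$. The logarithm of the base is $-(4p/V)(1/\nu-\frac12+o(1))$. Since $\nu\to(1+\sqrt5)/2$, the coefficient $4(1/\nu-\frac12)$ tends to $0.472\ldots$, which proves the second claim. ∎

*Proposition 1.* Equation (8) implies $V<m\le n+nV/(n+1)$, so $n(n+1)>V$. Lemma 1 then gives $\sum_{c\ge1}Q_c(n)\le KV/n\le K\sqrt V$. By Corollary 2, $\mathbb E\Delta\ge\varepsilon mV$. The claim follows from (2). ∎
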